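\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Entanglement in random pure states:\\
Every entanglement monotone increases on average\\ with the Dyson index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schmidt eigenvalues of a random pure state follow the fixed trace Wishart-Laguerre ensemble, whose Dyson index $\beta$ records the symmetry class. Kumar and Pandey evaluated exact formulas for the average von Neumann entropy in small dimensions and found that, among $\beta=1,2,4$, it is largest for $\beta=4$. We prove, for all subsystem dimensions $M\ge N\ge2$, that the average of every nonconstant continuous entanglement monotone (a symmetric concave function of the Schmidt eigenvalues) is strictly increasing over the whole range $\beta>0$. As a consequence, one local measurement, adapted to the given state, lowers the Dyson index to any prescribed positive value. Both statements follow from a convex ordering of the unconstrained Wishart-Laguerre ensembles. For $1\le\beta<\beta'$ we also show that the gain in average von Neumann entropy lies between $1/30$ and $1$ times $(2/\beta-2/\beta')/M$.
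\end{abstract}

%~~~~~~~~~~~~~~~~~~~~~ Section 1 ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Introduction}

Entanglement between two parties is a resource that local operations and classical communication (LOCC) can consume but cannot create. For a single copy of a pure state, no one number describes this resource. Each symmetric concave function of the Schmidt eigenvalues is an entanglement monotone~\cite{Vidal}, and different monotones often rank two states in opposite ways. The strongest sense in which one source of states can be more entangled on average than another is that all monotones agree.

Random pure states are a standard source of highly entangled states. They fall into the orthogonal, unitary and symplectic classes, with Dyson index $\beta=1,2,4$. For $\beta=2$ the mean of the von Neumann entropy is given by Page's formula~\cite{Page,Sen}, and its variance is known as well~\cite{Wei}. Vivo~\cite{Vivo} treated $\beta=1$ and observed smaller entropies than for $\beta=2$. Kumar and Pandey~\cite{KP} computed the spectral density and the average von Neumann entropy in all three classes, and concluded that the symplectic class is the most entangled. That conclusion rests on evaluating their formulas, which contain alternating sums, in small dimensions. Later work has described the dependence on the symmetry class in large dimensions~\cite{LKK}, and the mean and variance of the purity for general $\beta$~\cite{FN}. In random matrix theory, the closest comparison theorems that we know are those of Baslingker~\cite{Bas1,Bas2}. They give stochastic domination for the largest eigenvalue, and for sums of the largest eigenvalues, between unconstrained ensembles whose dimensions are rescaled along with $\beta$. We know of no earlier proof of the ordering found in~\cite{KP} for arbitrary dimensions.

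In this paper we prove that ordering in all dimensions and extend it in two directions. The three classical values are replaced by all $\beta>0$, and the von Neumann entropy is replaced by all continuous entanglement monotones. This generality has an operational meaning: an ensemble of known states with index $\beta'$ can be converted by LOCC into one with index $\beta$ exactly when $\beta\le\beta'$. For the von Neumann entropy and $\beta\ge1$ we also determine the size of the gain up to an absolute constant.

Section~\ref{sec:WL} states the convex ordering of the Wishart-Laguerre ensembles and describes its proof. Section~\ref{sec:bip} recalls bipartite systems and entanglement monotones. Section~\ref{sec:FT} contains the ordering of the fixed trace ensembles and the measurement that realizes it. Section~\ref{sec:vN} gives the bounds for the von Neumann entropy, and section~\ref{sec:con} concludes. The longer proofs are given in full in the appendices.

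%~~~~~~~~~~~~~~~~~~~~~ Section 2 ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Wishart-Laguerre ensemble}\label{sec:WL}

\subsection{Joint probability density of eigenvalues}

Let $N\ge1$ be an integer, let $M>N-1$ be real and let $\beta>0$. Throughout we write
\[
\eps=2/\beta .
\]
The Wishart-Laguerre ensemble is the law on $(0,\infty)^N$ with joint probability density (jpd)
\begin{equation}\label{jpd}
P^{(\beta)}(x)\propto|\Delta_N(x)|^\beta\prod_{i=1}^N x_i^{\omega}e^{-\beta x_i/2},
\qquad \omega=\frac\beta2(M-N+1)-1,
\end{equation}
where $\Delta_N(x)=\prod_{i<j}(x_i-x_j)$. For integer $M$ and $\beta=1,2,4$ it describes the eigenvalues of $XX^\dagger$, where $X$ is an $N\times M$ matrix of independent real, complex or quaternion Gaussian entries of mean square modulus one~\cite{For}. The eigenvalues used in~\cite{KP} are $\beta x_i/2$. Averages are denoted by $\av{\cdot}_\beta$.

Let $e_k$ be the $k$th elementary symmetric polynomial, with $e_0=1$. With the scaling in \eqref{jpd}, the well-known averages
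\begin{equation}\label{ek}
\av{e_k(x)}_\beta=\binom Nk M(M-1)\cdots(M-k+1)
\end{equation}
do not depend on $\beta$; a derivation is included in appendix~\ref{app:inv}.

\subsection{Convex ordering of eigenvalues}

\begin{theorem}\label{thm:WL}
Let $M>N-1$ and $0<\beta<\beta'$. For every symmetric convex function $f:(0,\infty)^N\to\mathbb R$,
\begin{equation}\label{cx}
\av{f(x)}_{\beta'}\le\av{f(x)}_{\beta},
\end{equation}
where the value $+\infty$ is allowed.
\end{theorem}

For example, the average of the sum of the $k$ largest eigenvalues is nonincreasing in $\beta$, and so is the average of $\sum_i\phi(x_i)$ for every convex $\phi$. The choice $\phi(x)=-\sqrt x$ orders the expected nuclear norms of real, complex and quaternion Gaussian matrices of the same size.

The proof occupies appendices~\ref{app:inv}--\ref{app:proof}. Its general scheme is the familiar one of propagation of convexity (see, for example,~\cite{JP}): two diffusions that differ only in the strength of their noise can be compared if one of them preserves a suitable class of convex functions. The usual Laguerre diffusion is ill suited to this, since its square-root noise does not preserve convexity in several variables. We instead weight \eqref{jpd} by $\prod_ix_i$ and pass to the inverse eigenvalues $y_i=1/x_i$. The resulting law is stationary for an operator $\eps\cA+\cB$, in which $\cA=\sum_iy_i^2\partial_i^2$ and the drift $\cB$ is \emph{independent of $\beta$}. Weighting and inversion destroy ordinary convexity. They do, however, preserve copositivity of a modified Hessian, and so do the evolutions generated by $\cA$ and by $\cB$.

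Several ingredients have precedents. The connection between inverse Wishart laws and multiplicative noise is the subject of the matrix Dufresne identities~\cite{RV}. The $\beta$-independent linear evolution of the $e_k$ is used in~\cite{KVW,RoV}, and monotonicity of Dyson-type flows in the initial condition is used in~\cite{Sniady}. The equation that we find for the modified Hessian resembles the eigenvector moment flow of Bourgade and Yau~\cite{BY}.

%~~~~~~~~~~~~~~~~~~~~~ Section 3 ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Bipartite system}\label{sec:bip}

In sections~\ref{sec:bip}--\ref{sec:con}, $M\ge N\ge2$ are integers. Let the subsystems $\mathbb A$ and $\mathbb B$ have dimensions $N$ and $M$. A normalized pure state has a Schmidt decomposition
\begin{equation}\label{schmidt}
|\Psi\rangle=\sum_{i=1}^N\sqrt{\lambda_i}\,|i^{\mathbb A}\rangle\otimes|i^{\mathbb B}\rangle,
\end{equation}
with orthonormal vectors on each side. The vector of Schmidt eigenvalues lies in the simplex
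\[
\Sigma_N=\Big\{\lambda\in[0,1]^N:\ \sum_i\lambda_i=1\Big\}.
\]

By an \emph{entanglement monotone} we mean a symmetric concave function $\mathcal E:\Sigma_N\to\mathbb R$. By Vidal's characterization~\cite{Vidal}, these are the functions of pure states that do not increase on average under LOCC. Continuous examples are the von Neumann entropy, the R\'enyi entropies of order $0<q<1$, the Tsallis entropies of order $q>0$, the negativity $\frac12[(\sum_i\sqrt{\lambda_i})^2-1]$, and the sum of the $k$ smallest Schmidt eigenvalues for $1\le k<N$.

%~~~~~~~~~~~~~~~~~~~~~ Section 4 ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Fixed trace Wishart-Laguerre ensembles}\label{sec:FT}

\subsection{Joint probability density of Schmidt eigenvalues}

Consider, for any $\beta>0$, the jpd
\begin{equation}\label{ftjpd}
\mathcal P^{(\beta)}(\lambda)\propto\delta\Big(\sum_{i=1}^N\lambda_i-1\Big)|\Delta_N(\lambda)|^\beta\prod_{i=1}^N\lambda_i^\omega .
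\end{equation}
For $\beta=1,2,4$ this is the law of the Schmidt eigenvalues, listed in random order, of a random pure state in the corresponding class. As in~\cite{KP}, the Kramers degeneracy at $\beta=4$ is not counted. Averages over \eqref{ftjpd} are also written $\av{\cdot}_\beta$.

Substituting $x=T\lambda$, with $T=\sum_ix_i$, factorizes \eqref{jpd}. The vector $\lambda$ has the law \eqref{ftjpd}, and $T$ is an independent gamma variable with shape $MN/\eps$ and scale $\eps$. In particular $\av T_\beta=MN$, and \eqref{ek} gives
\begin{equation}\label{e23}
\av{e_2(\lambda)}_\beta=\frac{(M-1)(N-1)}{2(MN+\eps)},\qquad
\av{e_3(\lambda)}_\beta=\frac{(M-1)(N-1)(M-2)(N-2)}{6(MN+\eps)(MN+2\eps)}.
\end{equation}

\subsection{Ordering of entanglement monotones}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $M\ge N\ge2$, and let $\mathcal E$ be a continuous entanglement monotone that is not constant. Then $\av{\mathcal E(\lambda)}_\beta$ is a strictly increasing real-analytic function of $\beta\in(0,\infty)$. In particular,
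\[
\av{\mathcal E}_1<\av{\mathcal E}_2<\av{\mathcal E}_4 .
\]
\end{theorem}

\begin{proof}
The function $f(x)=-T\,\mathcal E(x/T)$ is symmetric. It is convex, being the perspective of a convex function. Independence of $T$ and $\lambda$ gives $\av f_\beta=-MN\av{\mathcal E}_\beta$. By theorem~\ref{thm:WL}, $\av{\mathcal E}_\beta$ is therefore nondecreasing.

Since $\mathcal E$ is bounded, $\av{\mathcal E}_\beta$ is a ratio of two integrals that are holomorphic for $\operatorname{Re}\beta>0$, and the denominator is positive for real $\beta$. It is thus real-analytic. If it took the same value twice, it would be constant on an interval, and hence on $(0,\infty)$.

By \eqref{e23}, $\av{e_2(\lambda)}_\beta\to0$ as $\beta\to0$. The law of $\lambda$ then concentrates at the vertices of $\Sigma_N$, so that $\av{\mathcal E}_\beta\to\mathcal E(1,0,\dots,0)$. By concavity and symmetry this value is $\min\mathcal E$. But $\av{\mathcal E}_\beta>\min\mathcal E$ for every $\beta>0$, because $\mathcal E$ is continuous and nonconstant and \eqref{ftjpd} has full support. So $\av{\mathcal E}_\beta$ is not constant.
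\end{proof}

Theorem~\ref{thm:main} also orders the spectral densities $\mathcal R_1^{(\beta)}(M,N;\lambda)$ of \eqref{ftjpd}, which were computed in~\cite{KP} for $\beta=1,2,4$. The choice $\mathcal E=-\sum_i\max(\lambda_i-t,0)$ gives
\begin{equation}
\int_t^1(\lambda-t)\Big[\mathcal R_1^{(\beta)}(M,N;\lambda)-\mathcal R_1^{(\beta')}(M,N;\lambda)\Big]d\lambda>0,
\qquad 0<t<1,\quad \beta<\beta'.
\end{equation}

Concavity in theorem~\ref{thm:main} cannot be weakened to Schur concavity. Indeed, the function $\max(\tau^2+1/N-\sum_i\lambda_i^2,\,0)$ is continuous and Schur concave. By \eqref{ftjpd} its average is of exact order $\tau^{N+1+\beta N(N-1)/2}$ as $\tau\to0$. For given $\beta<\beta'$ and small $\tau$, this average is larger at $\beta$ than at $\beta'$.

\subsection{Conversion by a local measurement}

Suppose that a source emits pure states whose Schmidt eigenvalues have the law $\mathcal P^{(\beta')}$, and that the parties are told which state was emitted. They may apply an LOCC protocol that depends on this state, and they must keep every outcome. We call the source \emph{convertible to index $\beta$} if they can produce in this way known pure states whose Schmidt eigenvalues have the law $\mathcal P^{(\beta)}$.

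\begin{theorem}\label{thm:locc}
Let $M\ge N\ge2$ and $\beta,\beta'>0$. A source of index $\beta'$ is convertible to index $\beta$ if and only if $\beta\le\beta'$. In that case one measurement on $\mathbb A$, diagonal in the Schmidt basis, suffices.
\end{theorem}

\begin{proof}
For $\beta>\beta'$, conversion would increase the average von Neumann entropy by theorem~\ref{thm:main}, which is impossible.

Let $\beta\le\beta'$. Both laws are invariant under permutations, so a convex function may be replaced by its symmetrization. Theorem~\ref{thm:main} thus gives $\av f_{\beta'}\le\av f_\beta$ for every continuous convex $f$ on $\Sigma_N$. Strassen's theorem~\cite{Strassen} states that this condition is equivalent to the existence of a Markov kernel $\pi(\lambda',d\lambda)$ that carries $\mathcal P^{(\beta')}$ to $\mathcal P^{(\beta)}$ and satisfies
\begin{equation}\label{mart}
\int\lambda\,\pi(\lambda',d\lambda)=\lambda'\qquad\text{for almost every }\lambda'.
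\end{equation}
We now use the measurement of Jonathan and Plenio~\cite{JoP}. Let the emitted state have Schmidt eigenvalues $\lambda'_i$, which are almost surely positive, and put
\[
K_\lambda=\sum_{i=1}^N\sqrt{\lambda_i/\lambda_i'}\;|i^{\mathbb A}\rangle\langle i^{\mathbb A}| .
\]
By \eqref{mart}, $\int K_\lambda^\dagger K_\lambda\,\pi(\lambda',d\lambda)$ is the identity, so these operators define a measurement. The operator $K_\lambda\otimes I$ maps the emitted state to the unit vector \eqref{schmidt}. Hence the outcome has the law $\pi(\lambda',\cdot)$, and it equals the Schmidt vector of the new state.
\end{proof}

For $\beta'=2$ and $\beta=1$, each party may afterwards rotate its Schmidt vectors to standard basis vectors and apply an independent Haar orthogonal matrix. A known uniformly random complex state is thereby turned into a uniformly random real state.

%~~~~~~~~~~~~~~~~~~~~~ Section 5 ~~~~~~~~~~~~~~~~~~~~~~~~
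\section{Average von Neumann entropy}\label{sec:vN}

Let $E^{(\beta)}(M,N)=\av{-\sum_i\lambda_i\ln\lambda_i}_\beta$. Since theorem~\ref{thm:main} applies to all continuous symmetric concave functions, it can be applied to the difference between the entropy and a polynomial with known average. This gives the lower bound below. The upper bound uses the bidiagonal matrix model. Both are proved in appendix~\ref{app:vN}.

\begin{theorem}\label{thm:vN}
For $M\ge N\ge2$ and all $\beta>0$, with $\eps=2/\beta$,
\begin{equation}\label{rate}
\frac{(M-1)(N-1)}{(MN+\eps)(2M+2N-4+3\eps)}\le-\frac{\partial E^{(\beta)}(M,N)}{\partial\eps}\le\frac{2N-1}{2MN}.
\end{equation}
Consequently, for $1\le\beta<\beta'$,
\begin{equation}\label{gap}
\frac1{30M}\Big(\frac2\beta-\frac2{\beta'}\Big)\le E^{(\beta')}(M,N)-E^{(\beta)}(M,N)\le\frac1M\Big(\frac2\beta-\frac2{\beta'}\Big).
\end{equation}
\end{theorem}

Together with Page's formula for $\beta=2$~\cite{Page,Sen}, this yields for every $\beta\ge1$
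\begin{equation}
E^{(\beta)}(M,N)=\sum_{\mu=M+1}^{MN}\frac1\mu-\frac{N-1}{2M}+\Big(1-\frac2\beta\Big)\frac{\vartheta}{M},
\qquad \frac1{30}\le\vartheta\le1,
\end{equation}
where $\vartheta$ depends on $\beta$, $M$ and $N$. The advantage of the symplectic class over the other two is thus of exact order $1/M$, whatever the dimension of the smaller subsystem.

%~~~~~~~~~~~~~~~~~~~~~ Section 6 ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Conclusion}\label{sec:con}

At fixed subsystem dimensions, the fixed trace Wishart-Laguerre ensembles are totally ordered by $\beta$ as sources of entanglement. The averages of all nonconstant continuous entanglement monotones follow this order strictly, and each step downwards can be carried out by a state-dependent local measurement. The comparison of von Neumann entropies made in~\cite{KP} is a special case. The kernel in \eqref{mart} was obtained from an existence theorem, and an explicit one, even from $\beta'=2$ to $\beta=1$, would be worth finding.

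%~~~~~~~~~~~~~~~~~~~~~ Appendices ~~~~~~~~~~~~~~~~~~~~~~~
\appendix
\numberwithin{equation}{section}

\section{Weighted ensemble of inverse eigenvalues}\label{app:inv}

In appendices~\ref{app:inv}--\ref{app:proof}, $N\ge1$ and $M>N-1$ is real. We write $u_i=\partial_iu$ and $u_{ij}=\partial_i\partial_ju$. Let $\cS$ be the space of symmetric $C^\infty$ functions on $[0,\infty)^N$ that, together with each of their derivatives, have at most polynomial growth. Put
\[
W(y)=\prod_{i=1}^N(1+y_i)=\sum_{k=0}^Ne_k(y),\qquad
\mathcal C=\{y:\ y_1>\dots>y_N>0\}.
\]

Define a probability measure $\nu_\eps$ by
\begin{equation}\label{nu}
\nu_\eps(u)=\frac{\av{e_N(x)\,u(1/x_1,\dots,1/x_N)}_\beta}{\av{e_N(x)}_\beta}.
\end{equation}
Changing variables in \eqref{jpd} shows that its density is
\begin{equation}
\rho_\eps(y)\propto e^{V(y)/\eps}\prod_iy_i^{-2},\qquad
V(y)=2\ln|\Delta_N(y)|-\sum_i\Big[(M+N-1)\ln y_i+\frac1{y_i}\Big].
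\end{equation}
The function $V$ does not depend on $\eps$. We introduce the operators
\begin{equation}
\cA=\sum_iy_i^2\partial_i^2,\qquad \cB=\sum_ib_i\partial_i,
\end{equation}
where
\begin{equation}\label{b}
b_i(y)=y_i^2\,\partial_iV=1-(M+N-1)y_i+\sum_{j\ne i}\frac{2y_i^2}{y_i-y_j}.
\end{equation}

\begin{lemma}\label{lem:ibp}
The functions $W$ and $\sum_i|b_i|\,\partial_iW$ are $\nu_\eps$-integrable. If $u\in\cS$ satisfies $u_{ii}\ge0$ and $|u_i|\le\kappa\,\partial_iW$ for all $i$ and some constant $\kappa$, then
\begin{equation}\label{ibp}
\eps\,\nu_\eps(\cA u)=-\nu_\eps(\cB u)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Since $\partial_iW=W/(1+y_i)$, the product $|b_i|\partial_iW$ is at most a constant times $W(1+\sum_{j\ne i}y_i/|y_i-y_j|)$. Multiplied by $e_N(x)$ as in \eqref{nu}, this becomes
\[
\prod_k(1+x_k)\,\Big(1+\sum_{j\ne i}\frac{x_j}{|x_i-x_j|}\Big),
\]
which is integrable against \eqref{jpd} because $\beta>0$.

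Fix distinct positive values of the $y_j$, $j\ne i$. As a function of $y_i\in(0,\infty)$, $e^{V/\eps}$ is locally absolutely continuous. It tends to zero as $y_i\to0$, and it is $O(y_i^{-(M-N+1)/\eps})$ as $y_i\to\infty$. Also $u_i$ is bounded in $y_i$. Integration by parts therefore gives
\[
\eps\int_0^\infty y_i^2u_{ii}\,\rho_\eps\,dy_i=-\int_0^\infty b_iu_i\,\rho_\eps\,dy_i .
\]
Integrate over the other variables, using positivity on the left and absolute integrability on the right, and sum over $i$.
\end{proof}

Clearly $\cA e_k=0$. For a pair $i<j$, the expression $(y_i^2\partial_ie_k-y_j^2\partial_je_k)/(y_i-y_j)$ is the sum of those monomials of $e_k$ that contain $y_i$ or $y_j$. Each monomial arises from $\binom N2-\binom{N-k}2=k(2N-k-1)/2$ pairs. Hence
\begin{equation}\label{Bek}
\cB e_k=(N-k+1)e_{k-1}-k(M-N+k)e_k,\qquad 1\le k\le N .
\end{equation}
By lemma~\ref{lem:ibp}, $(N-k+1)\nu_\eps(e_{k-1})=k(M-N+k)\nu_\eps(e_k)$. Since $\av{e_k(x)}_\beta=\nu_\eps(e_{N-k})/\nu_\eps(e_N)$, this proves \eqref{ek}.

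\section{An invariant cone of symmetric functions}\label{app:cone}

For a smooth symmetric function $u$, define the symmetric matrix $Q[u]$ by
\begin{equation}\label{Q}
Q_{ii}[u]=u_{ii},\qquad Q_{ij}[u]=u_{ij}+\frac{u_i-u_j}{y_i-y_j}\quad(i\ne j).
\end{equation}
Let $\sigma_{ij}$ exchange $y_i$ and $y_j$. For any smooth $\varphi$,
\begin{equation}\label{dd}
\frac{\varphi(y)-\varphi(\sigma_{ij}y)}{y_i-y_j}=\int_0^1(\partial_i\varphi-\partial_j\varphi)\big(\tau y+(1-\tau)\sigma_{ij}y\big)\,d\tau .
\end{equation}
Such divided differences therefore preserve smoothness and polynomial growth of all derivatives. In particular, for $u\in\cS$ the entries of $Q[u]$ are smooth and of polynomial growth on all of $[0,\infty)^N$. Where $y_i=y_j$, the quotient in \eqref{Q} equals $u_{ii}-u_{ij}$. Together with the symmetry of $u$, this shows that
\begin{equation}\label{rows}
\text{rows $i$ and $j$ of $Q[u](y)$ coincide whenever $y_i=y_j$.}
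\end{equation}

A matrix $Q$ is \emph{copositive} if $\xi^TQ\xi\ge0$ for all $\xi\in[0,\infty)^N$. Let
\[
\cK=\{u\in\cS:\ Q[u](y)\text{ is copositive for every }y\}.
\]
Every $u\in\cK$ has $u_{ii}\ge0$, so that $\cA u\ge0$. Below, a function is called nondecreasing if it is nondecreasing in each coordinate.

\subsection*{The evolution generated by $\cA$}

With independent standard normal variables $Z_i$, put
\begin{equation}\label{H}
H_tu(y)=\mathbb E\,u(y_1L_1,\dots,y_NL_N),\qquad L_i=e^{\sqrt{2t}Z_i-t}.
\end{equation}
Differentiation under the expectation shows that $H_t$ preserves $\cS$, with growth bounds that are uniform on bounded time intervals. One has $\partial_tH_tu=\cA H_tu$. Moreover $H_t$ preserves nondecreasing functions, and $H_te_k=e_k$ because $\mathbb EL_i=1$.

\begin{lemma}\label{lem:H}
$H_t\cK\subset\cK$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We first compute $Q[\cA u]$ for $u\in\cS$. On the diagonal,
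\[
Q_{ii}[\cA u]=(\cA+4y_i\partial_i+2)Q_{ii}[u].
\]
For $i\ne j$ put $d=y_i-y_j$ and $q=(u_i-u_j)/d$, and write $Q_{ij}=Q_{ij}[u]$. Differentiating the relation $u_i-u_j=qd$ gives
\[
\partial_iq=\frac{u_{ii}-Q_{ij}}d,\qquad \partial_jq=\frac{Q_{ij}-u_{jj}}d .
\]
Furthermore $(\cA u)_{ij}=(\cA+2y_i\partial_i+2y_j\partial_j)u_{ij}$, and
\[
\frac{(\cA u)_i-(\cA u)_j}{d}=\cA q+\frac{2(y_i^2\partial_iq-y_j^2\partial_jq)}d+\frac{2(y_iu_{ii}-y_ju_{jj})}d .
\]
Combining these formulas, we get
\begin{align*}
Q_{ij}[\cA u]-(\cA+2y_i\partial_i+2y_j\partial_j)Q_{ij}
&=\frac{2y_iy_j(\partial_iq-\partial_jq)+2(y_iu_{ii}-y_ju_{jj})}d\\
&=\frac{2(y_i^2u_{ii}+y_j^2u_{jj}-2y_iy_jQ_{ij})}{d^2}.
\end{align*}
Now define, for all $i$ and $j$, the smooth functions
\[
\Gamma_{ij}[u]=y_iy_jQ_{ij}[u],\qquad R_{ij}[u]=\Gamma_{ij}[\cA u]-\cA\Gamma_{ij}[u].
\]
The computation above says that
\begin{equation}\label{R}
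R_{ii}=0,\qquad R_{ij}=\frac{2y_iy_j}{(y_i-y_j)^2}\big(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\big)\quad\text{if }y_i\ne y_j .
\end{equation}

Let $u\in\cK$, and fix $t_1>0$ and $\alpha>0$. Choose an integer $r\ge2$ larger than the order of growth of $\Gamma[H_tu]$ for $t\le t_1$. On $[0,t_1]\times[0,\infty)^N\times\Sigma_N$ consider
\[
\Omega(t,y,\xi)=\xi^T\Gamma[H_tu](y)\,\xi+\alpha e^{r^2t}\Big(1+\sum_iy_i^r\Big).
\]
Since $\cA y_i^r=r(r-1)y_i^r$, we have everywhere
\begin{equation}\label{super}
\partial_t\Omega>\cA\Omega+\sum_{i\ne j}\xi_i\xi_jR_{ij}[H_tu].
\end{equation}
The function $\Omega$ is positive at $t=0$, and it is positive for large $|y|$ uniformly in $t$ and $\xi$. Suppose that it is not positive everywhere. Then there is a first time $t_0>0$ at which it vanishes, say at $(y,\xi)$, and this point minimizes $\Omega(t_0,\cdot,\cdot)$.

By \eqref{rows}, moving weight from $\xi_j$ to $\xi_i$ does not change the value of $\Omega$ when $y_i=y_j$. We may thus choose the minimizer so that $\xi_i\xi_j=0$ whenever $i\ne j$ and $y_i=y_j$. At this point $\partial_t\Omega\le0$. Also $\cA\Omega\ge0$, since the terms with $y_i=0$ vanish. Finally, let $i\ne j$ and $\xi_i\xi_j>0$. Then $y_i\ne y_j$, and weight can be moved between $\xi_i$ and $\xi_j$ in both directions. The second-order condition for a minimum gives $\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\ge0$, so $R_{ij}\ge0$ by \eqref{R}. These inequalities contradict \eqref{super}.

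Hence $\Omega>0$. Letting $\alpha\to0$ shows that $\Gamma[H_tu]$ is copositive. So is $Q[H_tu]$, first on $(0,\infty)^N$ and then everywhere by continuity.
\end{proof}

\subsection*{The evolution generated by $\cB$}

Let $\Phi_t$ be the flow of $\dot y=b(y)$ in $\mathcal C$. Along a trajectory, $\dot V=\sum_iy_i^2(\partial_iV)^2\ge0$, and $\dot e_1\le N$ by \eqref{Bek}. On bounded sets, $V\to-\infty$ at the boundary of $\mathcal C$. The flow therefore exists, and stays in $\mathcal C$, for all $t\ge0$.

By \eqref{Bek}, $\Phi_t$ is an \emph{affine} map in the coordinates $e_1,\dots,e_N$. Since the roots of a polynomial depend continuously on its coefficients, $\Phi_t$ extends continuously to the closure of $\mathcal C$. For $u\in\cS$, let $F_tu$ be the symmetric function that equals $u\circ\Phi_t$ on this closure. It is continuous, and it has polynomial growth because $e_1(\Phi_ty)\le e_1(y)+Nt$. On $\mathcal C$ we have $\partial_tF_tu=\cB F_tu$.

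\begin{lemma}\label{lem:F}
For $t\ge0$, the operator $F_t$ preserves $\cS$, the cone $\cK$, and the set of nondecreasing functions in $\cS$.
\end{lemma}

\begin{proof}
Let $u\in\cS$. On $\mathcal C$ the $e_k$ are smooth coordinates, so $u=U(e_1,\dots,e_N)$ there, and
\[
D_ku:=\frac{\partial U}{\partial e_k}=(-1)^{k-1}\sum_i\frac{y_i^{N-k}u_i}{\prod_{j\ne i}(y_i-y_j)} .
\]
By Newton's recursion for divided differences, the sum is obtained from $y_1^{N-k}u_1$ by applying the operations \eqref{dd} for the pairs $(1,2),(2,3),\dots,(N-1,N)$ in this order. Thus $D_ku$ extends to an element of $\cS$. At points with distinct positive coordinates the chain rule gives
\[
\partial_iF_tu=\sum_k\partial_i(F_te_k)\;F_t(D_ku).
\]
Each $F_te_k$ is a polynomial, so the right side is continuous and of polynomial growth on $[0,\infty)^N$. The excluded points lie in finitely many hyperplanes. It follows that $F_tu$ is $C^1$ and that the formula holds everywhere. Applying the same argument to $D_ku$ and iterating, we obtain $F_tu\in\cS$.

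The Jacobian matrix $J$ of $\Phi_t$ on $\mathcal C$ solves $\dot J=(\partial_jb_i)_{i,j}\,J$, with $J=I$ at $t=0$. For $i\ne j$,
\[
\partial_jb_i=\frac{2y_i^2}{(y_i-y_j)^2}>0 .
\]
Therefore all entries of $J$ are nonnegative. Since $\nabla F_tu=J^T(\nabla u\circ\Phi_t)$, nondecreasing functions are preserved.

A direct check gives $Q[e_k]=0$. The chain rule then yields
\[
Q_{ij}[u]=\sum_{k,l}\frac{\partial^2U}{\partial e_k\partial e_l}\,\partial_ie_k\,\partial_je_l .
\]
That is, $Q[u]$ is the pull-back of the Hessian of $U$. As $\Phi_t$ is affine in the $e_k$, we obtain
\[
Q[F_tu]=J^T\,(Q[u]\circ\Phi_t)\,J\qquad\text{on }\mathcal C .
\]
This matrix is copositive when $u\in\cK$, because $J$ has nonnegative entries. Symmetry and continuity extend both conclusions from $\mathcal C$ to $[0,\infty)^N$.
\end{proof}

\section{Proof of theorem \ref{thm:WL}}\label{app:proof}

Let $\eps=2/\beta>\eps'=2/\beta'$. We first compare the weighted ensembles.

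\begin{lemma}\label{lem:comp}
Let $g\in\cK$ satisfy $|\partial_ig|\le C\,\partial_iW$ for all $i$ and some constant $C$. Then $\nu_{\eps'}(g)\le\nu_\eps(g)$.
\end{lemma}

\begin{proof}
Fix $t>0$ and an integer $n\ge1$, and put
\[
h=t/n,\qquad g^{(j)}=(F_hH_{\eps h})^jg,\qquad 0\le j\le n .
\]
By lemmas~\ref{lem:H} and~\ref{lem:F}, all functions $F_sH_rg^{(j)}$ with $r,s\ge0$ belong to $\cK$.

\emph{Gradient bounds.} Write $\ell_s=F_s(CW)=\sum_{k=0}^Nc_k(s)e_k$. By \eqref{Bek},
\[
\dot c_k=-k(M-N+k)c_k+(N-k)c_{k+1},\qquad 1\le k\le N,
\]
where $c_{N+1}=0$. This system is triangular with negative diagonal. Hence $\kappa(s)=\max_{k\ge1}|c_k(s)|$ is bounded by some $\kappa_*$, and $\kappa(s)\to0$ as $s\to\infty$.

The two functions $\ell_0\pm g$ are nondecreasing. Both evolutions preserve this property, and $H_r\ell_s=\ell_s$. Thus $\ell_{jh+s}\pm F_sH_rg^{(j)}$ are nondecreasing, which gives
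\begin{equation}\label{grad}
|\partial_iF_sH_rg^{(j)}|\le\kappa(jh+s)\,\partial_iW\le\kappa_*\,\partial_iW .
\end{equation}
In particular $|g^{(n)}(y)-g^{(n)}(0)|\le\kappa(t)W(y)$, and so
\begin{equation}\label{flat}
|\nu_{\eps'}(g^{(n)})-\nu_\eps(g^{(n)})|\le\kappa(t)\,\big[\nu_{\eps'}(W)+\nu_\eps(W)\big].
\end{equation}

\emph{One step.} Let $\eta\in\{\eps,\eps'\}$ and $u=g^{(j)}$ with $j<n$. Then
\begin{align}
\nu_\eta(g^{(j+1)})-\nu_\eta(g^{(j)})
&=\int_0^h\big[\nu_\eta(\cB F_sH_{\eps h}u)+\eps\,\nu_\eta(\cA H_{\eps s}u)\big]ds\notag\\
&=\int_0^h\nu_\eta(\cB w_s)\,ds+(\eps-\eta)\int_0^h\nu_\eta(\cA H_{\eps s}u)\,ds,\label{step}
\end{align}
where $w_s=F_sH_{\eps h}u-H_{\eps s}u$. The integrations may be exchanged by \eqref{grad}, lemma~\ref{lem:ibp} and the inequality $\cA H_{\eps s}u\ge0$. The second line uses \eqref{ibp} for $\nu_\eta$. The last term of \eqref{step} vanishes for $\eta=\eps$ and is nonnegative for $\eta=\eps'$.

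\emph{The error term.} We claim that $\nu_\eta(\cB w_s)\to0$ as $n\to\infty$, uniformly in $j<n$ and $0\le s\le h$. Any function $v$ with $|\partial_iv|\le\kappa_*\partial_iW$ satisfies
\[
|v(y)-v(y')|\le\kappa_*W(y+y')\sum_i|y_i-y_i'| .
\]
Apply this to $v=u$ in \eqref{H}, and to $v=H_{\eps h}u$ with $y'=\Phi_sy$. It follows that $w_s\to0$ uniformly on compact subsets of $\mathcal C$, and uniformly in $j$ and $s$.

Let $\chi$ be smooth with compact support in $\mathcal C$ and $0\le\chi\le1$. Using symmetry, the bound \eqref{grad}, and an integration by parts in the term containing $\chi$, we find
\[
\frac{|\nu_\eta(\cB w_s)|}{N!}\le2\kappa_*\int_{\mathcal C}(1-\chi)\sum_i|b_i|\,\partial_iW\,\rho_\eta\,dy+\int_{\mathcal C}|w_s|\,\big|\operatorname{div}(\chi\rho_\eta b)\big|\,dy .
\]
By lemma~\ref{lem:ibp}, the first term can be made arbitrarily small by the choice of $\chi$. For fixed $\chi$ the second term tends to zero uniformly. This proves the claim.

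\emph{Conclusion.} Sum \eqref{step} over $0\le j<n$. For fixed $t$ and $n\to\infty$ we obtain
\[
\nu_\eps(g^{(n)})=\nu_\eps(g)+o(1),\qquad \nu_{\eps'}(g^{(n)})\ge\nu_{\eps'}(g)-o(1).
\]
With \eqref{flat} this gives $\nu_{\eps'}(g)-\nu_\eps(g)\le\kappa(t)[\nu_{\eps'}(W)+\nu_\eps(W)]$. Now let $t\to\infty$.
\end{proof}

We return to the eigenvalues $x_i$. Suppose first that $f$ is smooth, symmetric, convex and Lipschitz on $\mathbb R^N$. Its Hessian is positive semidefinite. Monotonicity of $\nabla f$ between the points $x$ and $\sigma_{ij}x$ gives $(f_i-f_j)(x_i-x_j)\ge0$. So $Q[f]$ is the sum of a positive semidefinite matrix and a matrix with nonnegative entries, and is copositive.

For $y\in(0,\infty)^N$ put $x_i=1/y_i$ and $g(y)=e_N(y)f(x)$. Then
\begin{equation}\label{gi}
g_i=e_N(y)\,x_i(f-x_if_i),\qquad g_{ii}=e_N(y)\,x_i^4f_{ii},
\end{equation}
and, for $i\ne j$,
\begin{align*}
g_{ij}&=e_N(y)\,x_ix_j\big(f-x_if_i-x_jf_j+x_ix_jf_{ij}\big),\\
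\frac{g_i-g_j}{y_i-y_j}&=e_N(y)\,x_ix_j\Big(-f+\frac{x_i^2f_i-x_j^2f_j}{x_i-x_j}\Big).
\end{align*}
Hence, for all $i$ and $j$,
\begin{equation}
Q_{ij}[g](y)=e_N(y)\,x_i^2x_j^2\,Q_{ij}[f](x),
\end{equation}
and $Q[g]$ is copositive.

For $0<\delta\le1$ let $g^\delta(y)=g(y_1+\delta,\dots,y_N+\delta)$. This involves $f$ only on the compact set $[0,1/\delta]^N$. Therefore $g^\delta\in\cS$, and \eqref{gi} gives $|\partial_ig^\delta|\le C_\delta\,\partial_iW$. The operation $Q$ commutes with a common shift of all variables, so $g^\delta\in\cK$. Thus lemma~\ref{lem:comp} applies to $g^\delta$. By \eqref{nu},
\[
\nu_\eps(g^\delta)=\frac1{\av{e_N(x)}_\beta}\Big\langle\prod_i(1+\delta x_i)\;f\Big(\frac{x_1}{1+\delta x_1},\dots,\frac{x_N}{1+\delta x_N}\Big)\Big\rangle_\beta ,
\]
and by \eqref{ek} the denominator is the same for $\beta$ and $\beta'$. Letting $\delta\to0$, we obtain \eqref{cx} by dominated convergence.

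Convolution with a radial mollifier approximates any symmetric convex Lipschitz function on $\mathbb R^N$ uniformly by smooth ones, so \eqref{cx} holds for all such functions. Finally, an arbitrary convex $f$ on $(0,\infty)^N$ is the supremum of a sequence of affine functions. If $f$ is symmetric, take the maximum of the first $m$ of these and of all their images under permutations of the variables. These maxima are symmetric, convex and Lipschitz, and they increase to $f$ as $m\to\infty$. Monotone convergence completes the proof.\qed

\section{Proof of theorem \ref{thm:vN}}\label{app:vN}

In this appendix a dot denotes $\partial/\partial\eps$, and $E=E^{(\beta)}(M,N)$.

\subsection*{Lower bound}

Put $m_k=\av{\sum_i\lambda_i^k}_\beta$. On $\Sigma_N$ we have $\sum_i\lambda_i^2=1-2e_2$ and $\sum_i\lambda_i^3=1-3e_2+3e_3$. So \eqref{e23} gives
\[
\dot m_2=\frac{(M-1)(N-1)}{(MN+\eps)^2},\qquad
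\dot m_3=\frac32\,\dot m_2\Big[1-\frac{(M-2)(N-2)(MN+4\eps/3)}{(MN+2\eps)^2}\Big].
\]
Since $(MN+2\eps)^2\le(MN+3\eps)(MN+4\eps/3)$, it follows that
\[
\dot m_3\le\frac32\gamma\,\dot m_2,\qquad\gamma=\frac{2M+2N-4+3\eps}{MN+3\eps}.
\]
For a constant $c>0$, the function $\phi(s)=s\ln s-s^2/c+s^3/(6c^2)$ has $\phi''(s)=(s-c)^2/(sc^2)\ge0$. Theorem~\ref{thm:main}, applied to $-\sum_i\phi(\lambda_i)$, gives
\[
-\dot E\ge\frac{\dot m_2}{c}-\frac{\dot m_3}{6c^2}\ge\dot m_2\Big(\frac1c-\frac\gamma{4c^2}\Big).
\]
This holds for every $c$ and $\eps$. Taking $c=\gamma/2$ gives $-\dot E\ge\dot m_2/\gamma$, which implies the lower bound in \eqref{rate}.

\subsection*{Upper bound}

We use the bidiagonal model of Dumitriu and Edelman~\cite{DE}. Let $z_1,\dots,z_{2N-1}$ be independent gamma variables with scale $\eps$ and shapes $a_j/\eps$, where $a_{2k-1}=M-k+1$ and $a_{2k}=N-k$. Let $Y$ be the $N\times N$ matrix whose only nonzero entries are $Y_{kk}=\sqrt{z_{2k-1}}$ and $Y_{k+1,k}=\sqrt{z_{2k}}$. Then the eigenvalues $x_i$ of $YY^T$ have the law \eqref{jpd}. Note that $T=\sum_jz_j$.

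By the Cauchy-Binet formula,
\[
p(s):=\prod_i(s+x_i)=\sum_Is^{N-|I|}\prod_{j\in I}z_j,
\]
where $I$ runs over the subsets of $\{1,\dots,2N-1\}$ without two consecutive elements. Fix $j$ and write $p=p_0+z_jp_1$, with $p_0$ and $p_1$ free of $z_j$. Deleting $j$ from an admissible set leaves an admissible set, so $p_0\ge sp_1$ for $s>0$. Hence $-\partial_{z_j}^2\ln p=(p_1/p)^2\le(s+z_j)^{-2}$, and
\[
z_j\ln z_j+\int_0^R\ln p(s)\,ds
\]
is convex in $z_j$ for every $R>0$. As $R\to\infty$,
\[
\int_0^R\ln p(s)\,ds=-\sum_ix_i\ln x_i+N(R\ln R-R)+T(1+\ln R)+o(1).
\]
Since $T$ is linear in $z$, the function $\sum_jz_j\ln z_j-\sum_ix_i\ln x_i$ is convex in each $z_j$ separately. We apply theorem~\ref{thm:WL}, with $N=1$ and $M=a_j$, to one variable at a time. This shows that the average of that function is nondecreasing in $\eps$. In the same way, $\av{T\ln T}_\beta$ is nondecreasing in $\eps$. Since
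\[
-MN\,E=\Big\langle\sum_ix_i\ln x_i\Big\rangle_\beta-\av{T\ln T}_\beta ,
\]
we conclude that $-MN\dot E\le\sum_j\partial_\eps\av{z_j\ln z_j}$.

In terms of the digamma function, $\av{z_j\ln z_j}=a_j[\psi(a_j/\eps+1)+\ln\eps]$. With $v=a_j/\eps$, its derivative in $\eps$ is $v+1-v^2\psi'(v)$. This is less than $1/2$, because the trapezoidal rule gives $\psi'(v)=\sum_{k\ge0}(v+k)^{-2}>1/v+1/(2v^2)$. Summing over the $2N-1$ indices proves the upper bound in \eqref{rate}.

Finally, for $\eps\le2$ and $M\ge N\ge2$,
\[
\frac{(M-1)(N-1)}{MN+\eps}\ge\frac16,\qquad 2M+2N-4+3\eps\le5M .
\]
Integrating \eqref{rate} from $2/\beta'$ to $2/\beta$ now gives \eqref{gap}.\qed

%~~~~~~~~~~~~~~~~~~~~~ References ~~~~~~~~~~~~~~~~~~~~~~~
\end{document}
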